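# Revealing hidden causal loops without superluminal signalling in (3+1)-dimensional space-time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the causal modelling framework of Vilasini and Colbeck, some causal loops are hidden, while others are certified by their signalling relations. Grothus and Vilasini recently proved that loops of the second kind, placed at distinct points of (3+1)-dimensional Minkowski space-time, always allow superluminal signalling. Here we ask whether a hidden loop stays hidden when one more variable is observed, which records the outputs of the existing mechanisms and influences nothing. We answer this completely in two or more spatial dimensions. A loop without superluminal signalling has an acyclic explanation under every such read-out if and only if, under every intervention, its equations have exactly one solution on average (or satisfy the non-classical analogue of this condition). Every other loop is revealed by a single bit, whose statistics no acyclic classical, quantum or post-quantum mechanisms can reproduce. Operationally detectable causal loops are therefore compatible with the absence of superluminal signalling in (3+1) dimensions. Three bits suffice, no grandfather paradox occurs, and the embedding is stable. For binary variables, we show that the presence and absence of signalling relations can already certify such a loop.

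## I. INTRODUCTION

Causation need not lead to signalling. Vilasini and Colbeck [1] built a framework around this distinction, in which a possibly cyclic causal model is placed in a space-time and only its signalling relations, called affects relations, must respect the light cones. They singled out two kinds of causal loop. An *affects causal loop* is certified by its affects relations. A *hidden causal loop* has affects relations and correlations that an acyclic causal structure can also produce.

Affects causal loops can be embedded in (1+1)-dimensional Minkowski space-time without superluminal signalling, provided that certain events lie exactly on one another's light cones [2]. Building on [3, 4], Grothus and Vilasini [5] proved that no such embedding at distinct points exists in a conical space-time, such as Minkowski space-time with at least two spatial dimensions. They concluded that the impossibility of superluminal signalling rules out all operationally detectable loops there. The two kinds of loop need not be exhaustive, as noted in [1] and [3, Sec. 2.4], but to our knowledge no loop outside both classes has been exhibited.

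We approach this gap from the side of hidden loops. A loop is hidden relative to a list of observed variables, and a physical theory does not normally come with a final such list. *Does a hidden loop stay hidden when we observe one further variable that is only an effect?* Such a variable creates no new cycle, and if it is placed in the future of all the others it creates no superluminal signalling. One might expect it to be harmless. We show that it can reveal the loop, even for the example used in [1] to illustrate undetectability, and we determine exactly when it does.

Our main tool is the family of inclusion–exclusion inequalities that Tian, Kang and Pearl [6] used to characterise the interventional distributions of classical acyclic models. For the probabilities of cyclic models we use the rule proposed in [1, App. C] and developed by Ferradini, Gitton and Vilasini [7], who also introduced average unique solvability.

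**Summary of contributions.** After the preliminaries in Section II, we obtain the following results.

- Section III gives a three-bit loop whose statistics have no acyclic explanation in any generalised probabilistic theory (GPT). It has a stable embedding without superluminal signalling in Minkowski space-time of every dimension.
- Sections IV and V lead to the main result, Theorem V.1, which characterises the loops that can be revealed.
- In Section VI we make the detection almost certain, with an optimal dependence on the number of solutions. We also construct a five-bit loop that is certified by affects relations once the variables are known to be binary. For models with mechanisms, this answers a question in [5].

Section VII explains how these results fit with the theorem of [5].

## II. PRELIMINARIES: BEHAVIOURS, COMPATIBILITY AND MECHANISMS

### A. Behaviours and their compatibility with space-time

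Let $S=\{X_1,\dots,X_n\}$ be observed variables with finite alphabets. We identify variables with their indices, write $[k]=\{1,\dots,k\}$, and sometimes write unions by juxtaposition. In an *experiment*, the variables in a set $U\subseteq S$ are left *idle*, and those in $\bar U=S\setminus U$ are *set* to chosen values by interventions.

**Definition II.1 (Behaviour).** A *behaviour* gives the statistics of all experiments:
$$P_U(a):=P\big(a_U\mid \mathrm{do}(a_{\bar U})\big),\qquad P_\emptyset(a)=1,$$
where $a$ ranges over assignments of values to $S$.

The next two definitions are from [1].

**Definition II.2 (Affects relations).** Let $S_1,\dots,S_4\subseteq S$ be disjoint, with $S_1,S_2$ non-empty. Then *$S_1$ affects $S_2$ given $\{\mathrm{do}(S_3),S_4\}$* if
$$P\big(S_2\mid \mathrm{do}(s_1,s_3),s_4\big)\neq P\big(S_2\mid \mathrm{do}(s_3),s_4\big)$$
for some values at which both sides are defined. The relation is *irreducible* if every non-empty proper subset $R\subset S_1$ affects $S_2$ given $\{\mathrm{do}(S_3\cup(S_1\setminus R)),S_4\}$. In particular, it is irreducible when $|S_1|=1$.

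A space-time is a partially ordered set, and an *embedding* gives each observed variable a location in it. The embedding is *non-degenerate* if the locations are distinct. We write $\overline{\mathcal F}(R)$ for the intersection of the inclusive futures of the variables in $R$.

**Definition II.3 (Compatibility).** A behaviour is *compatible* with an embedding if $\overline{\mathcal F}(S_2S_3S_4)\subseteq\overline{\mathcal F}(S_1)$ for each of its irreducible affects relations.

This expresses the absence of superluminal signalling. A compatible embedding in Minkowski space-time is *stable* if all sufficiently close embeddings are also compatible.

### B. Models with causal mechanisms

A *model* is a finite directed graph with observed and unobserved nodes, together with a mechanism at each node in the sense of Henson, Lal and Pusey [8]. An unobserved node applies a channel of some GPT. An observed node applies a test, and passes only the outcome to its children. We assume that the theory includes classical systems, so that outcomes can be copied. As for the causal loops of [1], every directed cycle is required to contain at least two observed nodes.

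To compute probabilities, split each observed node $X_i$ in two. One half keeps the incoming edges and the mechanism, and produces a *natural value* $x_i$. The other half sends an externally supplied value $a_i$ along the outgoing edges (compare [9]). The resulting network is acyclic, so it defines a conditional distribution $\kappa(x\mid a)$, which we call the *kernel*.

**Definition II.4 (Multiplicity).** Put
$$q_U(a)=\sum_{x:\,x_U=a_U}\kappa(x\mid a),\qquad N_U(a_{\bar U})=\sum_{a_U}q_U(a).\tag{1}$$
We call $N_U(a_{\bar U})$ the *multiplicity* of the experiment, and require it to be positive. The behaviour of the model is
$$P_U(a)=q_U(a)/N_U(a_{\bar U}).\tag{2}$$
The model is *normalised* if all its multiplicities equal $1$.

Equation (2) is the rule of [1, 7]. For classical structural equations, the multiplicity is the number of solutions, averaged over the exogenous noise. A classical model is thus normalised when it is averagely uniquely solvable [7] in every experiment.

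We need two standard properties of acyclic GPT networks [8]. Ignoring the outcome of a test is the same as discarding its input, and the marginal of an outcome depends only on its ancestors. These have the following consequences.

- **(F1)** Every acyclic model is normalised. In this case $q_U(a)$ is the ordinary probability of $a_U$ when the outcomes in $\bar U$ are discarded and replaced by $a_{\bar U}$.
- **(F2)** In every model, $N_U=1$ when $|U|\le1$. Indeed, the split graph has no directed path from $a_i$ to $x_i$, so the marginal of $x_i$ does not depend on $a_i$.

**Definition II.5 (Acyclic explanation).** An *acyclic explanation* of a behaviour is an acyclic model, on the same observed variables, that has this behaviour. Its graph, unobserved nodes and GPT are arbitrary, and it need not respect any space-time order.

A loop whose behaviour has an acyclic explanation is hidden in the sense of [1]. If there is no acyclic explanation, we call the loop *operationally detectable*.

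## III. MOTIVATION: REVEALING A HIDDEN LOOP

**Example III.1.** Let $\Lambda$ be a uniform unobserved bit, and let the observed bits satisfy
$$X=Y\oplus\Lambda,\qquad Y=X\oplus\Lambda,\qquad Z=X\oplus Y\oplus\Lambda .$$
The first two equations form the hidden loop of [1, Example VI.1]. We have added only the childless node $Z$. The experiments give the following results.

| Set among $X,Y$ | Solutions for each $\lambda$ | Idle nodes among $X,Y$ | $Z$, if idle |
|---|---|---|---|
| neither | 2 | jointly uniform | $0$ |
| exactly one | 1 | uniform | $0$ |
| both | 1 | none | uniform |

A solution always exists, and no experiment changes the distribution of $\Lambda$. The variables $X$ and $Y$ do not affect each other, and $Z$ affects nothing. The model is therefore compatible with every embedding that puts $Z$ in the joint future of $X$ and $Y$ (see Lemma V.1). If $Z$ is in their timelike future, the embedding is stable.

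Now take any acyclic model and an event $E$ concerning variables other than $X$ and $Y$. In the experiment $\mathrm{do}(x,y)$, consider the probability that $E$ occurs and that both natural values differ from the imposed ones. By (F1) and inclusion–exclusion, it equals
$$P(E\mid \mathrm{do}(x,y))-P(y,E\mid \mathrm{do}(x))-P(x,E\mid \mathrm{do}(y))+P(x,y,E).$$
Summing over $x$ and $y$ gives
$$\sum_{x,y}P(E\mid \mathrm{do}(x,y))-\sum_xP(E\mid \mathrm{do}(x))-\sum_yP(E\mid \mathrm{do}(y))+P(E)\ \ge\ 0.\tag{3}$$
In Example III.1, with $E=\{Z=0\}$, the left side is $2-2-2+1=-1$. Every acyclic model therefore gets one of these nine probabilities wrong by at least $1/9$, and finite statistics suffice to detect the loop.

This example and those below satisfy the d-separation property required in [1], including under interventions (Appendix A).

## IV. DETECTING LOOPS, PART 1: CAUSALITY

### A. Inclusion–exclusion inequalities

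The following inequalities are those of [6], where they are proved for classical acyclic models.

**Lemma IV.1.** *The behaviour of a normalised model satisfies, for all $T\subseteq U\subseteq S$ and all $a$,*
$$\Delta_{T,U}(a):=\sum_{T\subseteq V\subseteq U}(-1)^{|V\setminus T|}P_V(a)\ \ge\ 0.\tag{4}$$
*In particular, this holds for every acyclic model in every GPT.*

*Proof.* Since $P_V=q_V$, the sum is the probability under $\kappa(\cdot\mid a)$ that $x_i=a_i$ for all $i\in T$ and $x_i\ne a_i$ for all $i\in U\setminus T$. ∎

Taking $T=U\setminus\{X,Y\}$ and summing gives (3). Taking $T=U\setminus\{X\}$ gives the familiar bound [10]
$$P(x,E)\le P(E\mid \mathrm{do}(x)),\qquad\text{and hence}\qquad \sum_xP(E\mid \mathrm{do}(x))-P(E)\ge0.\tag{5}$$
Both (3) and (5) remain valid when further variables are held fixed by interventions throughout.

**Definition IV.1 (Ordered behaviour).** A behaviour is *ordered* if its variables can be numbered so that
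$$\sum_{a_k}P_{U\cup\{k\}}(a)=P_U(a)\qquad\text{for all }k,\ U\subseteq[k-1]\text{ and }a.\tag{6}$$

Equivalently, the distribution of the first $k$ variables never depends on what is done to the later ones. The next lemma is the completeness result of [6] in our notation. Appendix B includes a short proof.

**Lemma IV.2.** *An ordered behaviour that satisfies (4) has a classical acyclic explanation.*

### B. Read-outs

**Definition IV.2 (Read-out).** Let $\mathcal M$ be a model and $g$ a function with finite range. Before each $X_i$, insert an unobserved classical node $L_i$ that takes over the parents and mechanism of $X_i$, and let $X_i=L_i$. Then add a childless observed node
$$Z=g(L_1,\dots,L_n,X_1,\dots,X_n).$$
The resulting model is a *read-out* of $\mathcal M$.

Thus each mechanism sends a classical copy of its output to $Z$. For structural equations the $L_i$ can be substituted away, and $Z$ is simply a common child of existing nodes and noise variables. In Example III.1, $Z=X\oplus L_X$.

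The kernel of a read-out is $\kappa(x\mid a)\,\delta_{z,g(x,a)}$. Using primes for the read-out, Eqs. (1) and (2) give, for $V\subseteq S$,
$$N'_V=N'_{VZ}=N_V,\qquad P'_V(a,z)=\sum_{z'}P'_{VZ}(a,z')=P_V(a).\tag{7}$$
So a read-out changes neither the multiplicities nor the statistics of the original variables. Nevertheless, it can measure a multiplicity.

**Theorem IV.1.** *Let $\mathcal M$ be a model that is not normalised. Among its experiments with multiplicity different from $1$, choose one with as few idle nodes as possible, and let $N$ be its multiplicity. Then $\mathcal M$ has a one-bit read-out that violates (3) or the summed inequality in (5) by exactly $|N-1|$. This read-out has no acyclic explanation.*

*Proof.* Let the chosen experiment leave $U$ idle and set $\bar U$ to $b$. By (F2), $U$ contains two distinct nodes $X$ and $Y$. Define $Z=1$ if $L_i=X_i$ for all $i\in U$, and $Z=0$ otherwise.

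Fix $a$ with $a_{\bar U}=b$. For $V\subseteq U$, the condition $Z=1$ already implies $x_V=a_V$. Hence $q'_{VZ}(a,1)=q_U(a)$. By (7) and the minimality of $U$,
$$P'_{VZ}(a,1)=\begin{cases}q_U(a),&V\subsetneq U,\\ q_U(a)/N,&V=U.\end{cases}$$
Sum over $a_U$, using $\sum_{a_U}q_U(a)=N$. With $E=\{Z=1\}$ and $\mathrm{do}(b)$ understood throughout, this gives
$$\sum_{x,y}P'(E\mid \mathrm{do}(x,y))=\sum_xP'(E\mid \mathrm{do}(x))=\sum_yP'(E\mid \mathrm{do}(y))=N,\qquad P'(E)=1.\tag{8}$$
The left side of (3) is therefore $1-N$, and that of the summed inequality in (5) is $N-1$. One of these equals $-|N-1|$. Lemma IV.1 excludes an acyclic explanation. ∎

**Remark IV.1 (Other probability rules).** Suppose that classical structural equations have at least one solution for every noise value in every experiment. Instead of using (2), one may keep the noise distribution fixed and select among the solutions in some other way, as is allowed in [11]. Theorem IV.1 holds for every such selection. In this setting, multiplicity $1$ means that the solution is almost surely unique, so the first three expressions in (8) involve no selection. The fourth equals $1$ because every solution has $Z=1$.

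## V. DETECTING LOOPS, PART 2: SPACE-TIME

We first check that read-outs introduce no superluminal signalling.

**Lemma V.1.** *Consider a behaviour on $S\cup\{Z\}$ in which the statistics of $S$ never depend on what is done to $Z$. Suppose that the behaviour of $S$ is compatible with an embedding in some space-time, and place $Z$ in $\overline{\mathcal F}(S)$. Then the whole behaviour is compatible.*

*Proof.* There is no affects relation with $S_1=\{Z\}$. Hence $Z\notin S_1$ in every irreducible relation. If $Z\in S_2S_3S_4$, then
$$\overline{\mathcal F}(S_2S_3S_4)\subseteq\overline{\mathcal F}(Z)\subseteq\overline{\mathcal F}(S_1).$$
Otherwise the relation is an irreducible relation of the behaviour of $S$, and the required inclusion holds by assumption. ∎

The dimension enters through the following lemma. That the light cone geometry is more restrictive for $d\ge2$ is the insight of [4, 5]. In Minkowski space-time, the form we need follows by ordering the events along a generic family of null planes.

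**Lemma V.2.** *A behaviour that is compatible with a non-degenerate embedding in $(d+1)$-dimensional Minkowski space-time, $d\ge2$, is ordered.*

*Proof.* Let the locations be $(t_i,\mathbf r_i)$. For a unit vector $\mathbf e$, put $u_i=t_i-\mathbf e\cdot\mathbf r_i$. Since $d\ge2$ and the locations are distinct, each equation $u_i=u_j$ with $i\ne j$ holds on a subset of the unit sphere of measure zero. We can therefore choose $\mathbf e$ and the numbering so that $u_1<\dots<u_n$.

Fix $k\ge2$ and $c\in(u_{k-1},u_k)$. The point $(c+s,s\mathbf e)$ lies in $\overline{\mathcal F}(X_i)$ exactly when
$$c+s-t_i-|s\mathbf e-\mathbf r_i|\ge0.$$
As $s\to\infty$, the left side tends to $c-u_i$. For large $s$, the point is thus in the joint future of $X_1,\dots,X_{k-1}$ but outside the future of $X_k$. By compatibility, $X_k$ does not affect $U$ given $\mathrm{do}([k-1]\setminus U)$, for any non-empty $U\subseteq[k-1]$.

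Applying this for $k=n,n-1,\dots,m+1$ removes the later interventions one at a time. It shows that
$$P_U(a)=P\big(a_U\mid \mathrm{do}(a_{[m]\setminus U})\big)\qquad\text{whenever }U\subseteq[m].$$
For $U\subseteq[k-1]$, both $P_{U\cup\{k\}}$ and $P_U$ are therefore marginals of the single experiment $\mathrm{do}(a_{[k-1]\setminus U})$. This gives (6). ∎

We can now answer the question posed in the introduction.

**Theorem V.1 (Which loops stay hidden).** *Let $\mathcal M$ be a classical, quantum or GPT model compatible with a non-degenerate embedding in $(d+1)$-dimensional Minkowski space-time, $d\ge2$. Place $Z$ anywhere in the joint future of its observed nodes. Then every read-out of $\mathcal M$ is compatible with the embedding, and the following hold.*

1. *If $\mathcal M$ is normalised, then $\mathcal M$ and all its read-outs have classical acyclic explanations.*
2. *If $\mathcal M$ is not normalised, then some one-bit read-out has no acyclic explanation in any GPT.*

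*Proof.* Compatibility follows from (7) and Lemma V.1. Part 2 is Theorem IV.1.

For part 1, the behaviour of $\mathcal M$ is ordered by Lemma V.2. By (7), every read-out is normalised, and its behaviour is ordered with $Z$ numbered last. Lemmas IV.1 and IV.2 now apply to $\mathcal M$ and to each read-out. ∎

The compatibility statement and part 2 use no geometry. They hold in every space-time in which the observed nodes have a common future point.

**Corollary V.1.** *Suppose in addition that $\mathcal M$ consists of classical structural equations that have a solution for every noise value in every experiment. Then it has an operationally detectable read-out if and only if, in some experiment, the solution is non-unique with positive probability.*

*Proof.* A positive integer random variable has mean $1$ exactly when it equals $1$ almost surely. ∎

Among classical loops free of grandfather paradoxes, those that can be revealed are thus exactly the bootstrap loops, in which information appears that neither the noise nor the interventions determine.

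**Remark V.1 (Three variables are needed).** Suppose that $n=2$, that the behaviour is ordered, and that all multiplicities are at least $1$. By (F2), $P_{12}\le q_{12}\le q_i=P_i$ for $i=1,2$. By (6),
$$(1-P_1-P_2+P_{12})(a_1,a_2)=\sum_{a_2'\ne a_2}(P_2-P_{12})(a_1,a_2')\ge0 .$$
Hence (4) holds and an acyclic explanation exists. For $d\ge2$, Example III.1 therefore has the fewest observed variables possible without grandfather paradoxes.

## VI. STRONGER FORMS OF DETECTION

### A. Detection with near certainty

In an acyclic model, setting a variable to the value that it always takes changes nothing. A loop can react to such an intervention almost every time.

**Example VI.1.** Fix an integer $m\ge2$. Work modulo $2m-1$, with representatives $-(m-1),\dots,m-1$. Let $\Lambda_1,\Lambda_2$ be independent uniform residues. The observed variables are residues $A,B$ and bits $X,Z$. Writing $\alpha=A-\Lambda_1$ and $\beta=B-\Lambda_2$, the equations are
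$$A=\Lambda_1+(-1)^X|\beta|,\qquad B=\Lambda_2+\alpha,\qquad X=\mathbf 1[\beta>0],\qquad Z=\mathbf 1[\beta>0].$$

**Proposition VI.1.** *Example VI.1 is compatible with every embedding in which $A,B\prec X\prec Z$. In each experiment its number of solutions is $1$ or $m$, independently of the noise, and*
$$P(X=0,Z=0)=1,\qquad P(Z=0\mid \mathrm{do}(X=0))=1/m .$$
*This violation is optimal: every model with multiplicities in $[1,m]$ satisfies $P(x,E)-P(E\mid \mathrm{do}(x))\le1-1/m$.*

The proof is in Appendix B. This model has a unique solution when left alone. Its non-uniqueness appears only under intervention.

### B. Detection through affects relations between bits

Grothus and Vilasini [5] ask whether affects relations certify additional loops when the variables are known to be binary. Counting absent relations as well as present ones, they do, and these loops can be stably embedded.

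**Example VI.2.** Let $\Lambda,\Lambda_1,\Lambda_2$ be independent unobserved bits. The first two are uniform, and $P(\Lambda_2=1)=1/4$. Put
$$J=\Lambda_1,\quad K=J\oplus\Lambda_2,\quad X=Y\oplus\Lambda,\quad Y=X\oplus\Lambda,\quad Z=K\oplus X\oplus Y\oplus\Lambda .$$
If at least one of $X,Y$ is idle, then $Z=K$. If both are set, then $Z$ is uniform and independent of $JK$. The following statements therefore hold.

- **(R1)** $J$ affects $K$.
- **(R2)** $J$ does not affect $Z$ given $K$, and does not affect $K$ given $Z$.
- **(R3)** Neither $X$ nor $Y$ affects $KZ$, either unconditionally or given $\mathrm{do}(J)$.
- **(R4)** $XY$ does not affect $K$, either unconditionally or given $\mathrm{do}(J)$.
- **(R5)** $J$ does not affect $Z$ given $\mathrm{do}(XY)$, or given $\{\mathrm{do}(XY),K\}$.

**Theorem VI.1.** *Example VI.2 is compatible with every embedding in which $J\prec K\prec Z$ and $X,Y\prec Z$. No acyclic model with binary $J,K,X,Y,Z$ satisfies (R1)–(R5), in any GPT.*

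Some knowledge of the alphabets is indispensable for a result of this kind.

**Proposition VI.2.** *Let a model be compatible with a non-degenerate embedding in $(d+1)$-dimensional Minkowski space-time, $d\ge2$. Then some classical acyclic model, with larger finite alphabets, has exactly the same affects relations.*

Both proofs are in Appendix B. By Proposition VI.2, Example VI.2 is not an affects causal loop. By Theorem VI.1, no acyclic mechanisms on the same variables reproduce its affects relations, so it is not a hidden loop either.

## VII. COMPARISON WITH PREVIOUS RESULTS

Theorem 1 of [5] states that in a conical space-time every compatible embedding of an affects causal loop is degenerate. Our results are consistent with it. They show that it does not extend from affects causal loops to all operationally detectable loops. Neither does the conclusion in [5] that the embedding must be fine-tuned. The causal model must still be fine-tuned [1, Lemma VI.1], as ours are through the uniformity of their noise.

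Our certificates assume that an acyclic explanation consists of mechanisms, and that an intervention overwrites only the variable concerned. The minimal definition of a causal model in [1, 5] asks only for distributions that obey d-separation. Under that definition, any ordered behaviour can be attached to a complete acyclic graph with an unobserved common cause, by Lemma A.1. By Lemma V.2, some assumption beyond d-separation is therefore unavoidable when $d\ge2$. Lemma IV.1 shows that, for our examples, no GPT supplies mechanisms for that graph or any other acyclic one. The instrumental inequality has a similar status: it holds in every GPT but does not follow from d-separation [8].

A further question in [5] is whether embeddable loops can arise from valid process matrices. A logically consistent classical process [12] is a kernel that is normalised under all local operations, including identity and constant maps. A quantum process matrix [13] also gives a normalised kernel if each party measures its input to obtain $x_i$ and prepares its output according to $a_i$. The proof of part 1 of Theorem V.1 uses only the kernel. For $d\ge2$, any such behaviour with a compatible non-degenerate embedding therefore has a classical acyclic explanation. Conversely, these processes obey (4) and cannot reproduce our examples.

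In the deterministic setting, it is known that non-unique solutions can violate the reversibility axiom for counterfactuals [14]. The violation of (3) is a probabilistic relative of this fact. The new point is that it survives when the signalling around the loop is masked, and that a read-out always exposes it.

## VIII. SUMMARY AND CONCLUSIONS

In Minkowski space-time with at least two spatial dimensions, the absence of superluminal signalling makes every non-degenerately embedded behaviour ordered. An acyclic explanation requires the inclusion–exclusion inequalities as well, and the light cones do not enforce these. A loop satisfies them under every read-out exactly when all its multiplicities equal one.

It follows that being hidden is not preserved when further effects are observed. It also follows that the impossibility of superluminal signalling does not exclude operationally detectable causal loops in (3+1) dimensions, even if we demand stable embeddings and forbid grandfather paradoxes.

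## IX. OPEN QUESTIONS

*Non-classical loops.* By Lemmas IV.1 and IV.2, an ordered behaviour with an acyclic GPT explanation also has a classical one. Is there a quantum loop, compatible with (3+1)-dimensional space-time, whose behaviour no classical model reproduces on any graph?

*Locating the loop.* A violation of (4) certifies that some cycle exists. How much can the behaviour reveal about its length, or about the nodes on it?

## Appendix A: The d-separation property

For $D\subseteq S$, let $\mathcal G_{\mathrm{do}(D)}$ be the graph with the edges into $D$ removed. As in [1], this graph may be augmented with intervention nodes $I_V\to V$ for some $V\in S\setminus D$. Call these nodes and the nodes of $D$ *inputs*. The inputs are distributed independently, and their values select the experiment. The *d-separation property* requires that, in each such graph, d-separation between sets of observed or input nodes implies conditional independence.

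Count each node among its own ancestors, and consider the following condition.

**(∗)** For all $D$ and $W\subseteq S\setminus D$, the distribution of $W$ in experiments that set at least $D$ depends only on what is done to the ancestors of $W$ in $\mathcal G_{\mathrm{do}(D)}$.

**Lemma A.1.** *If (∗) holds and a parentless unobserved node $\Lambda$ is a parent of all observed nodes, then the d-separation property holds.*

*Proof.* We use the moralisation criterion, which is valid for cyclic graphs too [15]. It says that $A_1$ and $A_2$ are d-separated by $C$ exactly when $C$ separates them in the following undirected graph: keep the ancestors of $A_1A_2C$, join any two of these that have a common child among them, and forget directions.

Suppose that this separation holds. Let $W$ consist of the ancestors of $A_1A_2C$ that lie in $S\setminus D$. Call an input *active* if it is an ancestor of $W$.

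Every node of $W$ is adjacent to $\Lambda$. From an active input, follow a directed path up to its first node in $W$. The interior of this path is unobserved, and its penultimate node shares a child with $\Lambda$. Thus any two nodes that are in $W$ or are active inputs are joined through unobserved nodes, and $C$ cannot separate them.

One of the two sets, say $A_2$, therefore consists of inactive inputs. Every node of $A_1C$ is an input or lies in $W$. By (∗) and the independence of the inputs, $A_2$ is independent of $A_1C$. This implies the required conditional independence. ∎

In each of our three examples, collect all the noise into one node $\Lambda$. To check (∗), observe that each $\mathcal G_{\mathrm{do}(D)}$ has at most one strongly connected component with more than one node. Moreover, the number of solutions in each experiment is independent of $\lambda$. Rule (2) therefore draws $\lambda$ from its prior and then draws a uniform solution.

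Let $W'$ be the set of observed ancestors of $W$. If $W'$ contains the component, every solution of the equations for $W'$ extends uniquely to the remaining nodes. Otherwise $W'$ is disjoint from it, and its equations have a unique solution. In both cases the distribution of $W'$ is determined by its own equations, which proves (∗).

General read-outs also stay within the framework of [1]. If $\mathcal M$ has the d-separation property, it satisfies (∗), because the inputs that are not ancestors of $W$ are d-separated from $W$ by the other inputs. Condition (∗) passes to each read-out. If $Z\notin W$, this follows from (7). If $Z\in W$, every observed node is an ancestor of $W$. Adding a common parent $\Lambda$ that the mechanisms ignore leaves the behaviour unchanged, and Lemma A.1 then applies.

## Appendix B: Proofs of the remaining results

### 1. Proof of Lemma IV.2

By (6), $P_U(a)$ does not depend on $a_k$ when $k$ exceeds every element of $U$. For $T\subseteq[k]$, the number
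$$w_k(T;a):=\Delta_{T,[k]}(a)\ge0$$
therefore depends only on $a_1,\dots,a_k$. Also $w_0(\emptyset;a)=1$. For $T\subseteq[k-1]$ we have
$$w_k(T;a)+w_k(T\cup\{k\};a)=w_{k-1}(T;a),\qquad \sum_{a_k}w_k(T\cup\{k\};a)=w_{k-1}(T;a).\tag{B1}$$
The first identity follows by separating the terms of (4) according to whether $k\in V$. The second follows by applying (6) to each term.

Define a classical acyclic model with nodes in the order $L_1,X_1,L_2,X_2,\dots$, where $X_k=L_k$. The unobserved node $L_k$ has all earlier nodes as parents. It reads the values $a_1,\dots,a_{k-1}$ of the earlier observed nodes, computes $T_{k-1}=\{i<k:L_i=a_i\}$, and takes the value $\ell$ with probability
$$\frac{w_k(T_{k-1}\cup\{k\};a_1,\dots,a_{k-1},\ell)}{w_{k-1}(T_{k-1};a)} .$$
This is a distribution by (B1). If the denominator vanishes, so do all the numerators, and we use an arbitrary distribution.

Split this model and supply the values $a$. We claim that $\Pr[T_k=T]=w_k(T;a)$ for all $T\subseteq[k]$. Assuming this for $k-1$, it holds for sets containing $k$ by construction, and for the other sets by the first identity in (B1). The natural values are the $L_k$, so Möbius inversion gives
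$$q_U(a)=\sum_{T\supseteq U}w_n(T;a)=P_U(a).\qquad∎$$

### 2. Proof of Proposition VI.1

First let $A$ and $B$ be idle, so that $\alpha=\beta=(-1)^X|\beta|$.

- If $X$ is set to $0$, the solutions are $\beta\in\{0,\dots,m-1\}$.
- If $X$ is set to $1$, they are $\beta\in\{-(m-1),\dots,0\}$.
- If $X$ is idle, then $\beta>0$ forces $X=1$ and $\beta<0$ forces $X=0$. Both cases are inconsistent, so the only solution has $\beta=0$ and $X=0$.

This gives the stated probabilities. In all three cases the distribution of $(\alpha,\beta)$ is independent of the noise, so $(A,B)$ is uniform.

Setting $A$ or $B$ breaks every cycle and leaves a unique solution. If only $A$ is set among these two, then $B=\Lambda_2+A-\Lambda_1$ is uniform. If only $B$ is set, then $A$ is $\Lambda_1$ plus a function of $\Lambda_2$, and is again uniform.

Thus the idle nodes among $A,B$ are uniform in every experiment. Their behaviour has no affects relations and is compatible with every embedding. Applying Lemma V.1 first to $X$ and then to $Z$ proves compatibility.

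For optimality, (1) gives $q_S\le q_{S\setminus\{X\}}$. Summing over the event $E$ yields
$$P(x,E)\le N_S\,P(x,E)\le N_{S\setminus\{X\}}(x)\,P(E\mid \mathrm{do}(x))\le m\,P(E\mid \mathrm{do}(x)).$$
Hence $P(x,E)-P(E\mid \mathrm{do}(x))\le(1-1/m)P(x,E)\le1-1/m$. ∎

### 3. Proof of Theorem VI.1

*Compatibility.* Omit $Z$. The idle nodes among $X,Y$ are then uniform and independent of $JK$ in every experiment, and none of $X,Y,K$ affects anything. Every irreducible relation thus has $S_1=\{J\}$ and $K\in S_2S_3S_4$. These relations are compatible with the embedding because $J\prec K$. Lemma V.1 restores $Z$.

*Impossibility.* Suppose that an acyclic model with binary variables satisfies (R1)–(R5). By (R1), there is a value $j$ for which the distributions $p=P(K)$ and $p'=P(K\mid \mathrm{do}(j))$ differ. Since $K$ is binary, $p(k)-p'(k)$ is non-zero for both values of $k$, with opposite signs. In particular $p(k)+p'(k)>0$ for both values.

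*Step 1: $Z$ copies $K$ when $X$ and $Y$ are idle.* Let $r=P(KZ)$ and $r'=P(KZ\mid \mathrm{do}(j))$. By the first half of (R2), there is a common channel $c$ with
$$r(k,z)=p(k)c(z|k),\qquad r'(k,z)=p'(k)c(z|k).$$
Where only one of the two conditionals is defined, we use that one. On the support of $r+r'$,
$$\frac{r(k,z)}{r(k,z)+r'(k,z)}=\frac{p(k)}{p(k)+p'(k)} .$$
The right side is above $1/2$ for one value of $k$ and below $1/2$ for the other. By the same argument applied to the second half of (R2), the left side is a function of $z$ alone.

No value of $z$ can therefore occur with both values of $k$. Each $k$ occurs with some $z$, and $Z$ is binary. Hence there is a bijection $\sigma$ such that $Z=\sigma(K)$ with certainty under both $r$ and $r'$.

*Step 2: $Z$ is independent of $K$ when $X$ and $Y$ are set.* Fix $x,y$. By (R4) and the second half of (R5), there is a common channel $c_{xy}$ with
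$$P(k,z\mid \mathrm{do}(x,y))=p(k)c_{xy}(z|k),\qquad P(k,z\mid \mathrm{do}(x,y,j))=p'(k)c_{xy}(z|k).$$
The first half of (R5) gives $\sum_k(p(k)-p'(k))\,c_{xy}(z|k)=0$. It follows that $c_{xy}(z|0)=c_{xy}(z|1)=:c_{xy}(z)$.

*Step 3: contradiction.* Fix $k$ and let $E=\{K=k,\ Z=\sigma(k)\}$. By Step 1 and (R3),
$$P(E)=P(E\mid \mathrm{do}(x))=P(E\mid \mathrm{do}(y))=p(k).$$
Inequality (3) becomes
$$p(k)\Big(\sum_{x,y}c_{xy}(\sigma(k))-3\Big)\ge0 .$$
Holding $J=j$ throughout gives the same inequality with $p'(k)$ in place of $p(k)$. Since $p(k)+p'(k)>0$, we obtain $\sum_{x,y}c_{xy}(\sigma(k))\ge3$ for both values of $k$. Adding these two inequalities gives $4\ge6$, a contradiction. ∎

### 4. Proof of Proposition VI.2

Replace $X_i$ by $(X_i,R_i)$, where $R_i$ takes $h$ values, and define
$$\tilde P_U(a,r)=h^{-|U|}P_U(a).$$
Each idle variable thus carries an independent uniform label. Both sides of the comparison in Definition II.2 are multiplied by $h^{-|S_2|}$, and are defined in the same cases as before. So $\tilde P$ and $P$ have the same affects relations. By Lemma V.2, $P$ is ordered, and hence so is $\tilde P$.

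For $\tilde P$, the sum in (4) equals
$$h^{-|T|}\Big(P_T(a)+\sum_{T\subsetneq V\subseteq U}(-1/h)^{|V\setminus T|}P_V(a)\Big).$$
If $P_T(a)>0$, this is positive for large $h$. If $P_T(a)=0$, every term vanishes, since $q_V\le q_T$ for $V\supseteq T$. There are finitely many triples $(T,U,a)$, so one value of $h$ works for all of them. Lemma IV.2 then gives the required model. ∎
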